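# Stochastic Primal-Dual Sample Allocation and Instance-Wise Sample Complexity of Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning an absolute-$\epsilon$-optimal policy of a discounted Markov decision process (MDP) from a sampling oracle. The best gap-dependent bounds add up the estimation errors of the state-action pairs as if they all had the same sign. We give a polynomial-time algorithm that pays only for errors with random signs, and only for their effect on differences between policies. For $\epsilon\le1$ it uses $\tilde{\mathcal O}\big(\mathcal G(\epsilon)+\frac{|\mathcal S||\mathcal A|}{(1-\gamma)^3\epsilon}\big)$ samples, where $\mathcal G(\epsilon)$ is the cost of the best allocation of samples under this criterion. This cost is at most a constant times the earlier gap-dependent bound, and can be smaller by a factor $|\mathcal S|/(1-\gamma)^2$ up to logarithms. We also prove a lower bound on every MDP. Up to logarithms and a term of the second kind, the bounds match whenever few actions are nearly tied.

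## 1. Introduction

A basic question in reinforcement learning is how many sampled transitions it takes to find a good policy. Consider a discounted MDP with rewards in $[0,1]$, and write $n=|\mathcal S||\mathcal A|$ and $H=1/(1-\gamma)$. Chen and Wang (2016) applied a stochastic primal-dual (SPD) method to its linear program. They obtained a policy that is $\epsilon$-optimal from every state using $\mathcal O(|\mathcal S|^4|\mathcal A|^2H^6\epsilon^{-2}\ln(1/\delta))$ uniformly drawn samples, and conjectured that adaptive sampling would do better.

The worst case has since been settled at $nH^3/\epsilon^2$, up to a logarithm. A further polynomial improvement must therefore depend on the MDP. The best non-asymptotic bound of this kind that we know is due to Zanette et al. (2019). In terms of the gap $d_k$ and the variance $\nu_k$ of each state-action pair $k$, it has the form

$$\tilde{\mathcal O}\left(\sum_k\min\left\{\frac{H^3}{\epsilon^2},\ \frac{\nu_k}{(d_k+\epsilon/H)^2}+\frac{H}{d_k+\epsilon/H}\right\}+|\mathcal S|^2|\mathcal A|H^2\right).\tag{1}$$

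This bound charges order $\epsilon^{-2}$ samples to every noisy optimal action, whether or not any decision depends on it. It also ignores the cancellation of independent errors.

Our contributions are as follows.

1. We define a complexity $\mathcal G(\epsilon)$ from the dual linear program that accounts for both effects. It is at most a constant times the sum in (1), and can be smaller by a factor $|\mathcal S|H^2$ up to logarithms.

2. We give an SPD method that learns where to sample. For $\epsilon\le1$ it finds an absolute-$\epsilon$-optimal policy with $\tilde{\mathcal O}(\mathcal G(\epsilon)+nH^3/\epsilon)$ samples. No term is quadratic in $|\mathcal S|$.

3. On every MDP this implies the explicit bound
$$\tilde{\mathcal O}\left(\sum_{k\notin\pi^*}\frac{H^3}{(d_k+\epsilon)^2}+\frac{nH^3}{\epsilon}\right),$$
whose sum omits the pairs used by an optimal policy $\pi^*$.

4. We prove a lower bound on each MDP. Up to logarithms and a term $nH^3/\epsilon$, our method is within a factor $1+\min\{\kappa,H^2\}$ of any correct algorithm, where $\kappa$ counts the nearly tied pairs. For exact recovery of the optimal policy, the factor is constant.

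The improvement is in the number of samples. Our method does not retain the $\mathcal O(n)$ storage of the original SPD method.

**Paper Organization** Section 2 gives the model and earlier work. Section 3 defines the complexity measures, and Section 4 describes the algorithms. The main theorems are stated in Section 5 and proved in Section 6.

**Notations** We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_J$ for the indicator of a set $J$, $e_k$ for a unit vector, $\circ$ for the entrywise product, and $\Pi_X$ for Euclidean projection onto $X$. The vector $g$ always has independent uniform $\pm1$ entries. The letter $C$ denotes absolute constants. The notation $\tilde{\mathcal O}$ hides powers of logarithms of $n$, $H$, $1/\delta$ and the inverse accuracy.

## 2. Background

### 2.1 Discounted Markov Decision Process

Let $\mathcal M=(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite MDP with $|\mathcal A|\ge2$. Given a pair $k=(i,a)$, the sampling oracle returns a fresh draw $(\hat r,j)$. The next state $j$ has law $P_k$, and the reward $\hat r\in[0,1]$ has mean $r_k$. Both $P$ and $r$ are unknown.

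Let $v^\pi$ be the value vector of a stationary policy $\pi$, and let $v^*$ be the optimal value vector. Fix a deterministic optimal policy $\pi^*$, which need not be unique. We write $k\in\pi^*$ if $k=(i,\pi^*(i))$ for some $i$.

**Definition 1** *A policy $\pi$ is absolute-$\epsilon$-optimal if $\|v^*-v^\pi\|_\infty\le\epsilon$.*

**Definition 2** *The gap and the variance of $k=(i,a)$ are*
$$d_k=v^*(i)-r_k-\gamma P_kv^*,\qquad \nu_k=\mathrm{Var}\big(\hat r+\gamma v^*(j)\big).$$
*The minimal gap is $\bar d=\min_{k\notin\pi^*}d_k$. It is positive exactly when the optimal policy is unique.*

### 2.2 Related Works

The worst-case rate $\tilde{\mathcal O}(nH^3/\epsilon^2)$ was established over growing ranges of $\epsilon$ by Azar et al. (2013), Sidford et al. (2018) and Li et al. (2024). Feng et al. (2019) gave a lower bound for adaptive sampling. Zurek and Chen (2026) obtained $\mathcal O(nH^3\epsilon^{-2}\ln(n/\delta))$, which is sharp for nonadaptive sampling. Among methods with small storage, Jin and Sidford (2020) improved the primal-dual approach, Jin et al. (2024) reached the worst-case rate for $\epsilon\le\sqrt H$, and Chen, Lu and Zhang (2026) reached it for all $\epsilon$.

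The closest work is that of Zanette et al. (2019), from which we take the plan of solving an allocation problem each time the error is halved. Al Marjani and Proutiere (2021) gave an instance-wise lower bound for exact recovery as a nonconvex program. Their algorithm tracks a relaxation of it, with a guarantee as $\delta\to0$ that contains a term of order $|\mathcal S|H^2/\bar d^2$. Khamaru et al. (2021) studied instance-optimal value estimation under uniform sampling.

For linear and combinatorial bandits, Fiez et al. (2019) designed experiments for differences between candidates. Katz-Samuels et al. (2020) replaced union bounds by a Gaussian width, which they minimized by stochastic gradients. Our $\mathcal G$ transfers their measure to MDPs. Their feature vectors are known, whereas ours are occupancy measures of an unknown kernel. Narang et al. (2024) used policy differences in episodic problems without a sampling oracle.

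We also use action elimination (Even-Dar et al., 2006), reference values and monotone value iteration (Sidford et al., 2018), and adaptive data analysis (Hardt and Rothblum, 2010; Dwork et al., 2015; Bassily et al., 2016).

## 3. Duality and Sample Allocations

Define the matrix $\Gamma$ by $(\Gamma u)_k=u(i)-\gamma P_ku$ for $k=(i,a)$. For $y\in\mathbb R^n$, let $V^\pi(y)$ and $V(y)$ be the value of $\pi$ and the optimal value when the mean rewards are $y$. Linear programming duality (Puterman, 1994, Section 6.9) gives
$$V_i(y)=\min_{\Gamma u\ge y}u(i)=\max_{\lambda\in\Lambda_i}\lambda^Ty,\qquad \Lambda_i=\{\lambda\ge0:\Gamma^T\lambda=e_i\}.$$
We call the elements of $\Lambda=\bigcup_i\Lambda_i$ *flows*. The vertices of $\Lambda_i$ are the discounted occupancy measures $\lambda_i^\pi$ of deterministic policies started at $i$. We write $\lambda_i^*$ for that of $\pi^*$. Every $\lambda\in\Lambda_i$ satisfies
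$$\|\lambda\|_1=H,\qquad \lambda^T\Gamma u=u(i),\qquad \lambda^Td=v^*(i)-\lambda^Tr\in[0,H].\tag2$$

Flows also obey the total variance bound, which goes back to Azar et al. (2013):
$$\lambda^T\nu\le3H^2,\qquad \lambda^T\sqrt\nu\le\sqrt{3H^3}.\tag3$$
To check it, let $X=\hat r+\gamma v^*(j)$. Convexity gives $X^2\le H+\gamma v^*(j)^2$, while $(\mathbf EX)^2\ge v^*(i)^2-2Hd_k$. Hence $\nu\le H\mathbf 1+2Hd-\Gamma(v^*\circ v^*)$. Now apply (2) and the Cauchy–Schwarz inequality.

For $\epsilon>0$, we measure an error vector $y$ by its effect on values, or by its effect on comparisons between policies:
$$\|y\|_\epsilon=\max_{\lambda\in\Lambda}\frac{|\lambda^Ty|}{\epsilon+\lambda^Td},\qquad [y]_\epsilon=\max_i\max_{\lambda,\lambda'\in\Lambda_i}\frac{(\lambda-\lambda')^Ty}{\epsilon+\lambda^Td+\lambda'^Td}.$$
Both are seminorms, and $[y]_\epsilon\le2\|y\|_\epsilon$. Put $w_\epsilon(\sigma)=\mathbf E[\sigma\circ g]_\epsilon$.

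**Definition 3** *An allocation is a vector $N>0$. Its cost is $\sum_kN_k$, and its noise levels are $\sigma_k(N)=\sqrt{\nu_k/N_k}$. Each quantity below is the infimum of the cost subject to the stated condition.*

| Complexity | Condition | Errors controlled |
|---|---|---|
| $\mathcal B(\epsilon)$ | $\Vert\sigma(N)\Vert_\epsilon\le1$ | all of the same sign |
| $\mathcal G(\epsilon)$ | $w_\epsilon(\sigma(N))\le1$ | random signs |
| $\mathcal L(\epsilon)$ | $[\sigma(N)\circ h]_\epsilon\le1$ whenever $\Vert h\Vert_2\le1$ | one direction at a time |

Adding up one confidence interval per pair leads to $\mathcal B$. We will show that $\mathcal G$ is attainable and that $\mathcal L$ is necessary.

**Theorem 1 (Comparison with Confidence Intervals)** *For every $\epsilon>0$,*
$$\mathcal G(\epsilon)\le4\mathcal B(\epsilon)\le64\sum_k\min\left\{\frac{H^3}{\epsilon^2},\frac{\nu_k}{(d_k+\epsilon/H)^2}\right\}.$$

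*Proof.* Flows are nonnegative, so $[\sigma\circ g]_\epsilon\le2\|\sigma\|_\epsilon$ for $\sigma\ge0$. This gives the first inequality. Let $b=\frac14(d+\epsilon\mathbf 1/H+\epsilon\nu/H^2)$. By (2) and (3), $\|b\|_\epsilon\le1$. Any $N$ with $N_k>\nu_k/b_k^2$ for all $k$ is therefore feasible for $\mathcal B(\epsilon)$. Finally, $16b_k^2$ is at least $(d_k+\epsilon/H)^2$ and at least $\epsilon^2\nu_k/H^3$. ∎

## 4. Stochastic Primal-Dual Methods for Sample Allocation

The algorithm runs in stages. A stage has an accuracy $\eta$, a set $\mathcal K$ of active pairs, a deterministic policy $\pi$, gap estimates $\hat d$, and an allocation $N$. Within a stage, policies, flows and seminorms refer to the MDP restricted to $\mathcal K$. For a large absolute constant $C_0$, set
$$L=\Big\lceil C_0\ln\frac{16nH^2}{\eta\delta}\Big\rceil,\quad m=\Big\lceil L^5\Big(H^3+\frac{H^{5/2}}\eta\Big)\Big\rceil,\quad T=\lceil nL^{10}H^2\rceil,$$
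$$\beta=\frac1{L^8H^2\eta},\qquad \tau=\frac1{100},\qquad \alpha=\frac{\tau}{8H}.$$
A *batch* consists of $m$ fresh samples from each active pair.

**Advantage Operator** Let $A^\pi y=y-\Gamma V^\pi(y)$. This linear map vanishes on the range of $\Gamma$, and
$$\lambda^TA^\pi y=(\lambda-\lambda_i^\pi)^Ty\qquad(\lambda\in\Lambda_i).\tag4$$
Let $\hat P^{(1)},\hat P^{(2)}$ be the empirical kernels of two batches, and let $\hat\Gamma^{(2)}$ be $\Gamma$ with $\hat P^{(2)}$ in place of $P$. With the subscript $\pi$ selecting the pairs used by $\pi$, we estimate $A^\pi$ by
$$\hat Ay=y-\hat\Gamma^{(2)}(I-\gamma\hat P^{(1)}_\pi)^{-1}y_\pi.\tag5$$

**Reusable Products** We use the following result of Bassily et al. (2016, Section 6), based on private multiplicative weights.

*Let $p$ be an unknown distribution on a finite set $\mathcal X$. There is a mechanism that takes $\alpha^{-3}\,\mathrm{polylog}(|\mathcal X|,Q,1/\alpha,1/\delta')$ samples from $p$ and answers $Q$ adaptively chosen queries $f:\mathcal X\to[0,1]$. With probability at least $1-\delta'$, every answer is within $\alpha$ of $\mathbf E_pf$. The time per query is polynomial in $|\mathcal X|$ and the sample size.*

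Give each active pair its own mechanism and its own samples, with accuracy $\alpha/2$, $Q=\lceil e^L\rceil$ and $\delta'=e^{-L}$. For $\tilde{\mathcal O}(nH^3)$ samples we obtain a routine $u\mapsto\tilde Pu$. With probability at least $1-ne^{-L}$, its first $Q$ calls satisfy
$$\|\tilde Pu-Pu\|_\infty\le\alpha\|u\|_\infty.\tag6$$

---
**Algorithm 1** Policy Learning with Adaptive Allocation

**Input:** $\epsilon\ge0$ and $\delta\in(0,1)$.

Set $\eta=8H$, $\mathcal K=\mathcal S\times\mathcal A$, $\hat d=0$ and $N_k=\lceil H\rceil$. Choose any $\pi$.

**While** $\eta>\epsilon$ and $|\mathcal K|>|\mathcal S|$:

1. *Pilot.* Set $N_k\leftarrow\max\{N_k,m\}$. Let $v$ be the optimal value of the empirical MDP of one batch. From a second batch, compute the sample standard deviation $\hat s_k$ of $\hat r+\gamma v(j)$, and put $\hat\sigma_k=\hat s_k/\sqrt{N_k}$. From two more, form $\hat A$. Set up a new routine $\tilde P$.
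2. *Allocation.* Run Algorithm 2 with $B=1,2,4,\dots$ until it accepts and returns a set $J$. Set $N_k\leftarrow L^4N_k$ for $k\in J$.
3. *Measurement.* For each active $k=(i,a)$, let $\hat y_k$ be the mean of $N_k$ fresh samples of $\hat r+\gamma v(j)-v(i)$. From two new batches form another copy $\hat A'$ of (5). Put $\hat a=\hat A'\hat y$.
4. *Improvement.* Set $(u,\pi)\leftarrow\mathrm{Plan}(\hat a)$ and $\hat d_k\leftarrow u(i)-\hat a_k-\gamma(\tilde Pu)_k$. Delete the pairs with $\hat d_k>\eta/4$. Halve $\eta$.

**Output:** $\pi$.

---

Step 2 decides which noise levels to reduce. Let $x_k\in[0,1]$ be the fraction of noise removed at pair $k$. Define
$$X_B=\{x\in[0,1]^{\mathcal K}:N^Tx\le B\},\qquad G(g)=L^2\hat A\,\mathrm{diag}(\hat\sigma\circ g).$$
Algorithm 2 addresses the stochastic saddle point problem
$$\min_{x\in X_B}\ \mathbf E_g\max_{s=\pm1,\ \lambda\in\Lambda}\ \lambda^T\big(sG(g)(\mathbf 1-x)-\hat d\big).$$

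---
**Algorithm 2** Stochastic Primal-Dual Allocation with Budget $B$

Set $x_1=0$. **For** $t=1,\dots,T$:

1. Draw fresh signs $g_t$ and put $G_t=G(g_t)$.
2. For $s=\pm1$, compute $(u^s,\mu^s)=\mathrm{Plan}(sG_t(\mathbf 1-x_t)-\hat d)$. Let $(s_t,i_t)$ maximize $u^s(i)$, and put $\varphi_t=\eta+u^{s_t}(i_t)$.
3. Simulate $\mu^{s_t}$ from $i_t$ with the sampling oracle, stopping with probability $1-\gamma$ after each step. Let $\hat\lambda_t$ count the visits to each pair.
4. Set $x_{t+1}=\Pi_{X_B}(x_t+\beta s_tG_t^T\hat\lambda_t)$.

**Output:** If $\sum_t\varphi_t\le4T\eta$, accept and return $J=\{k:\bar x_k\ge1/2\}$, where $\bar x=\frac1T\sum_tx_t$.

---
**Algorithm 3** $\mathrm{Plan}(y)$

Set $u=-H\|y\|_\infty\mathbf 1$ and choose any policy $\mu$. **Repeat** $\lceil2H\ln(1+2H\|y\|_\infty/(\tau\eta))\rceil$ times:

1. Compute $q=y+\gamma\tilde Pu-\alpha\|u\|_\infty\mathbf 1$.
2. Wherever $\max_aq_{(i,a)}>u(i)$, replace $u(i)$ by this maximum and $\mu(i)$ by a maximizer.

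**Output:** $(u,\mu)$.

---

**Comparisons with Existing Methods** The method of Chen and Wang (2016) takes values as primal variables. Ours takes sample sizes, and the dual variable is the flow most misled by simulated noise.

Zanette et al. (2019) optimize their allocation on an empirical kernel, which their quadratic term makes uniformly accurate. With fewer samples, an allocation could overfit the kernel. We prevent this in three ways: fresh trajectories supply the gradients, the routine $\tilde P$ tolerates adaptive queries, and the contraction principle controls the error of $\hat A$ for all allocations at once.

## 5. Main Results

### 5.1 Upper Bounds

Define the remainders
$$\mathcal R(\epsilon)=nH^3+\sum_k\frac{H^{5/2}}{d_k+\epsilon}\ \le\ \bar{\mathcal R}(\epsilon)=n\Big(H^3+\frac{H^{5/2}}\epsilon\Big).$$

**Theorem 2 (PAC Sample Complexity)** *Let $\epsilon\in[0,H]$ and $\delta\in(0,1)$, and suppose that $\bar\epsilon=\max\{\epsilon,\bar d\}>0$. With probability at least $1-\delta$, Algorithm 1 returns a deterministic absolute-$\epsilon$-optimal policy after*
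$$\tilde{\mathcal O}\big(\mathcal G(\bar\epsilon)+\mathcal R(\bar\epsilon)\big)$$
*samples and a number of arithmetic operations polynomial in $n$, $H$, $1/\bar\epsilon$ and $\ln(1/\delta)$.*

*Proof Outline.* The regret bound for gradient descent shows that Algorithm 2 accepts once $B$ is of order $\mathcal G(\eta)$, up to logarithms. Acceptance certifies that random-sign errors barely affect comparisons between policies. Symmetrization transfers this to the actual sampling errors, so Step 4 halves the error of the policy. ∎

Both $\mathcal G$ and $\mathcal R$ are nonincreasing, so $\bar\epsilon$ may be replaced by $\epsilon$ when $\epsilon>0$. By Theorem 1, the bound is never above $\tilde{\mathcal O}(nH^3/\epsilon^2)$ for $\epsilon\le1$.

**Theorem 3 (Explicit Gap Bound)** *For every MDP and every $\epsilon>0$,*
$$\mathcal G(\epsilon)\le C\ln(2n)\sum_{k\notin\pi^*}\frac{H^3}{(d_k+\epsilon)^2}.$$

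**Example** Let $\gamma\ge1/2$, $\epsilon\le1/8$, and let $|\mathcal S|$ be even. Rewards are Bernoulli. One action in each state has mean $1/2$, one further pair $k_0$ has mean $1/2-2\epsilon$, and all others have mean $1/4$. The pair $k_0$ moves uniformly over half of the states. Every other pair moves uniformly over all states.

Here $v^*$ is constant, and an optimal flow puts mass at least $\gamma H/|\mathcal S|$ on each optimal pair. Convexity of $N\mapsto N^{-1/2}$ gives $\mathcal B(\epsilon)\ge|\mathcal S|H^2/(16\epsilon^2)$. The sum in (1) is at least of this order.

On the other hand, $(A^{\pi^*}z)_{(i,a)}=z_{(i,a)}-z_{(i,\pi^*(i))}$, except that $k_0$ has the extra term $\gamma|\mathcal S|^{-1}\sum_j\pm z_{(j,\pi^*(j))}$. In units of $C\ln(2n)$ samples, give every pair one unit. Give each optimal pair a further $1/(|\mathcal S|\epsilon^2)$ units, and give $k_0$ and the optimal pair at its state a further $\epsilon^{-2}$ units. By (4), $[z]_\epsilon\le\max_{k\notin\pi^*}|(A^{\pi^*}z)_k|/d_k$, so this allocation is feasible for $\mathcal G(\epsilon)$. Algorithm 1 therefore uses
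$$\tilde{\mathcal O}\big(\epsilon^{-2}+|\mathcal S|H^{5/2}/\epsilon+nH^3\big)$$
samples. For small $\epsilon$, it gains a factor $|\mathcal S|H^2$ over $\mathcal B(\epsilon)$ and over (1), up to logarithms.

### 5.2 Lower Bounds and Exact Recovery

Call an algorithm *$(\epsilon,\delta)$-correct* if, on every MDP with the given $\mathcal S,\mathcal A,\gamma$ and a unique optimal policy, it returns an absolute-$\epsilon$-optimal stationary policy with probability at least $1-\delta$. The policy may be randomized. Let $T^*(\epsilon)$ be the infimum of the expected sample size on $\mathcal M$ over $(\epsilon,1/10)$-correct algorithms, including those tailored to $\mathcal M$.

**Theorem 4 (Instance-Wise Lower Bound)** *Let $\epsilon>0$ and $\delta<1/4$. On every MDP, the expected sample size of an $(\epsilon,\delta)$-correct algorithm is at least*
$$\Big(\frac{\mathcal L(\epsilon)}{576}-\bar{\mathcal R}(\epsilon)\Big)\ln\frac1{4\delta}.$$

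Let $\kappa(\epsilon)$ be the number of pairs $k\notin\pi^*$ with $d_k<2\epsilon$, and put
$$\chi(\epsilon)=1+\min\{\kappa(\epsilon),\,H^2,\,\epsilon^2/\bar d^2\}.$$

**Theorem 5 (Near Instance-Optimality)** *For every $\epsilon>0$ we have $\mathcal G(\epsilon)\le C\chi(\epsilon)\ln(2n)\mathcal L(\epsilon)$. Consequently, the sample size in Theorem 2 is*
$$\tilde{\mathcal O}\Big(\chi(\bar\epsilon)\big(T^*(\epsilon)+\bar{\mathcal R}(\bar\epsilon)\big)\Big).$$

**Theorem 6 (Exact Recovery)** *Suppose that the optimal policy is unique. Run with $\epsilon=0$ and no knowledge of $\bar d$, Algorithm 1 returns $\pi^*$ with probability at least $1-\delta$ after*
$$\tilde{\mathcal O}\Big(\min\Big\{T^*(0),\ \sum_{k\notin\pi^*}\frac{H^3}{d_k^2}\Big\}+\bar{\mathcal R}(\bar d)\Big)$$
*samples.*

The corresponding bound of Chen and Wang (2016) is $\mathcal O(n^4H^4\bar d^{-2}\ln(1/\delta))$.

### 5.3 Summary, Discussions and Extensions

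The sample size of an allocation tuned with full knowledge of the MDP can be matched without that knowledge, up to logarithms and a remainder linear in $n$. Several limitations remain.

- We have not optimized the logarithms, which include powers of $\ln(1/\delta)$, and the remainder removes any gain for $\epsilon\ge1$. One can switch to the plug-in method of Zurek and Chen (2026) once its budget is exceeded. The total then stays within a constant factor of their bound.
- The remainder $\mathcal R$ and the lower-order terms of (1) are not comparable in general.
- When many actions are nearly tied, the factor $\chi$ separates our upper and lower bounds.
- We do not know whether Theorem 2 is attainable with $\tilde{\mathcal O}(n)$ storage, and we do not treat finite horizons.

## 6. Technical Proofs

Constants $C$ never depend on $C_0$, so we may assume that $L$ exceeds any of them. Write $|X|_p=(\mathbf E|X|^p)^{1/p}$. Markov's inequality gives $|X|\le3|X|_L$ except with probability $e^{-L}$. Also, $|\max_{k\le n}|X_k||_L\le3\max_k|X_k|_L$. Within a stage, *with high probability* means that the failure probability is at most $e^{-L}$ times a fixed polynomial in $n,H,L$.

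### 6.1 Preliminary Lemmas

We use the following known facts. Here $\|\cdot\|$ is any seminorm. Facts (F1)–(F4) are in Ledoux and Talagrand (1991) and Boucheron et al. (2013).

- **(F1)** *Contraction and symmetrization.* Let $p\ge1$. If $|\theta|\le|\theta'|$ entrywise, then $|\,\|\theta\circ g\|\,|_p\le|\,\|\theta'\circ g\|\,|_p$. If $z$ has independent centered entries, then $|\,\|z\|\,|_p\le2|\,\|z\circ g\|\,|_p$.
- **(F2)** *Khintchine–Kahane.* For $p\ge1$, $|\,\|\theta\circ g\|\,|_p\le C\sqrt p\,\mathbf E\|\theta\circ g\|$.
- **(F3)** The largest absolute value of $M$ linear forms in $g$, each of variance at most $1$, has expectation at most $\sqrt{2\ln(2M)}$.
- **(F4)** *Bernstein.* The mean of $N$ i.i.d. centered variables, bounded by $b$ and of variance $s^2$, has $p$-norm at most $C(s\sqrt{p/N}+bp/N)$.
- **(F5)** For martingale differences and $p\ge2$, $|\sum_t\xi_t|_p\le Cp(\sum_t|\xi_t|_p^2)^{1/2}$ (Burkholder, 1973).
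- **(F6)** The sample standard deviation of $m$ i.i.d. variables in $[0,H]$ has error at most $H\sqrt{2L/(m-1)}$, except with probability $2e^{-L}$ (Maurer and Pontil, 2009).
- **(F7)** With known rewards and $m$ samples per pair, the empirical optimal value is within $37\sqrt{H^3\ln(16n/\delta')/m}$ of $v^*$, except with probability $\delta'$ (Zurek and Chen, 2026; see also Azar et al., 2013).

For $k=(i,a)$, define $\lambda^{(k)}=e_k+\gamma\sum_jP_k(j)\lambda_j^*$. This flow plays $k$ once and then follows $\pi^*$. It lies in $\Lambda_i$ and satisfies $d^T\lambda^{(k)}=d_k$.

**Lemma 1** *For every $\epsilon>0$:*

*(a) $\|y\|_\epsilon\le H\|y\|_\infty/\epsilon$ and $\|\Gamma u\|_\epsilon\le\|u\|_\infty/\epsilon$.*

*(b) $|y_k|\le(2\epsilon+d_k)\|y\|_\epsilon$.*

*(c) If $\pi$ is absolute-$\epsilon$-optimal, then $\frac12[y]_\epsilon\le\|A^\pi y\|_\epsilon\le2[y]_\epsilon$.*

*Proof.* Part (a) follows from (2). For (b), write $y_k=y^T\lambda^{(k)}-\gamma\sum_jP_k(j)y^T\lambda_j^*$. The upper bound in (c) follows from (4) and $d^T\lambda_i^\pi\le\epsilon$. The lower bound holds because $[y]_\epsilon=[A^\pi y]_\epsilon$. ∎

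**Lemma 2** *If (6) holds, then $(u,\mu)=\mathrm{Plan}(y)$ satisfies $u\le V^\mu(y)$ and $\|V(y)-u\|_\infty\le\tau(\|V(y)\|_\infty+\eta)$.*

*Proof.* By (6), $y+\gamma Pu-2\alpha\|u\|_\infty\mathbf 1\le q\le y+\gamma Pu$. The inequality $u\le y_\mu+\gamma P_\mu u$ holds initially, and it is preserved because $u$ only increases. Hence $u\le V^\mu(y)\le V(y)$. The error $E_t=\|V(y)-u\|_\infty$ after $t$ iterations satisfies
$$E_{t+1}\le\gamma E_t+2\alpha(\|V(y)\|_\infty+E_t)\le\Big(1-\frac1{2H}\Big)E_t+2\alpha\|V(y)\|_\infty.$$
Since $E_0\le2H\|y\|_\infty$ and $4H\alpha\le\tau$, the claim follows. ∎

**Lemma 3** *If $y$ is fixed before the two batches in (5) are drawn, then*
$$\big|\,\|(\hat A-A^\pi)y\|_\eta\big|_L\le\frac{CH\sqrt L}{\eta\sqrt m}\,\|V^\pi(y)\|_\infty.$$

*Proof.* Let $u=V^\pi(y)$ and $\hat u=(I-\gamma\hat P_\pi^{(1)})^{-1}y_\pi$. Then $\|\hat u-u\|_\infty\le H\|(\hat P^{(1)}-P)u\|_\infty$. By (F4), the $L$-norm of the right side is at most $CH\sqrt{L/m}\,\|u\|_\infty$, which is at most $\|u\|_\infty$. Next,
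$$(\hat A-A^\pi)y=\Gamma(u-\hat u)+\gamma(\hat P^{(2)}-P)\hat u.$$
Apply Lemma 1(a) to both terms, and apply (F4) to the second conditionally on $\hat u$. ∎

### 6.2 Analysis of Algorithm 1

We show that the following conditions hold at the start of every stage.

- **(I1)** $\mathcal K$ contains every pair with $d_k=0$, and $d_k\le\eta$ on $\mathcal K$.
- **(I2)** $\pi$ uses only active pairs and is absolute-$\eta$-optimal.
- **(I3)** $\|\hat d-d\|_\eta\le1/8$.
- **(I4)** $w_\eta(\sigma(N))\le1$.

They hold initially by (2) and (3). Under (I1), the restricted MDP has the same $v^*$, gaps and variances as $\mathcal M$, and its seminorms are no larger. Lemma 1(b) becomes
$$\|y\|_\infty\le3\eta\|y\|_\eta.\tag7$$

Fix a stage and condition on a past in which (I1)–(I4) hold. Let $\sigma=\sigma(N)$ after Step 1. By (F1), $w_\eta(\sigma)\le1$ still holds. Put $D=C\sqrt{H^3L/m}$ with $C$ large enough. The choice of $m$ gives
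$$D\le1,\qquad \frac H{\sqrt m}\le L^{-2},\qquad \frac{HD}{\eta\sqrt m}\le L^{-4}.\tag8$$

**Lemma 4 (Pilot)** *With high probability, $\|v-v^*\|_\infty\le D$ and, simultaneously for all $\theta\in[0,1]^{\mathcal K}$,*
$$\tfrac12w_\eta(\theta\circ\sigma)-L^{-3}\ \le\ \mathbf E_g\|\hat A(\theta\circ\hat\sigma\circ g)\|_\eta\ \le\ 2w_\eta(\theta\circ\sigma)+L^{-3}.$$

*Proof.* Apply (F7), treating deleted pairs as self-loops of reward zero. Using empirical rewards adds an error of at most $CH\sqrt{L/m}$, by (F4). This proves the first claim. With (F6), it gives $|\hat s_k-\sqrt{\nu_k}|\le2D$, so $\|\hat\sigma-\sigma\|_\infty\le2D/\sqrt m$.

By (3), every flow satisfies $\lambda^T\hat\sigma\le(\sqrt{3H^3}+2HD)/\sqrt m\le D$. Thus $\|V^\pi(\hat\sigma\circ g)\|_\infty\le D$ for every $g$. The vector $\hat\sigma$ is independent of $\hat A$. Lemma 3, Minkowski's inequality and (8) show that, with high probability,
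$$\mathbf E_g\|(\hat A-A^\pi)(\hat\sigma\circ g)\|_\eta\le CL^{-7/2}.$$
By (F1), the same bound then holds with $\theta\circ\hat\sigma$ in place of $\hat\sigma$, for every $\theta\in[0,1]^{\mathcal K}$.

Finally, Lemma 1 and (8) give $\|A^\pi(\theta\circ(\hat\sigma-\sigma)\circ g)\|_\eta\le8L^{-4}$. Lemma 1(c) completes the proof. ∎

**Lemma 5 (Allocation)** *With high probability, Step 2 ends with $B\le2L^6(\mathcal G(\eta)+1)$ and uses $\tilde{\mathcal O}(nH^3)$ samples. It raises the cost of $N$ by at most $2L^4B$, and the new noise levels $\sigma'$ satisfy $w_\eta(\sigma')\le75L^{-2}$.*

*Proof.* Condition on pilot batches for which Lemma 4 holds. Define the convex function
$$\Phi(y)=\eta+\max_{\lambda\in\Lambda}\big(|\lambda^Ty|-\lambda^T\hat d\big).$$
Condition (I3) says that $|\lambda^T(\hat d-d)|\le(\eta+\lambda^Td)/8$. It implies
$$\tfrac78\eta\le\Phi(y)\le2\eta+H\|y\|_\infty,\qquad \|y\|_\eta\le2\Phi(y)/\eta,\tag9$$
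and also that $\Phi(y)\le2\eta$ whenever $\|y\|_\eta\le1/2$.

*Dual step.* We have $V_i(\pm y-\hat d)\le\Phi(y)-\eta$. Using the flow $\lambda_i^*$, we also have $V_i(\pm y-\hat d)\ge-(\Phi(y)-\eta)-\eta/4$. Hence $\|V(\pm y-\hat d)\|_\infty\le\Phi(y)$.

Write $Y(x,g)=G(g)(\mathbf 1-x)$ and $Y_t(x)=Y(x,g_t)$. Let $\lambda_t$ be the true flow of $\mu^{s_t}$ from $i_t$. Under (6), Lemma 2 gives
$$\tfrac12\Phi(Y_t(x_t))\le\varphi_t\le\eta+\lambda_t^T\big(s_tY_t(x_t)-\hat d\big).\tag{10}$$

*Comparison point.* Let $N^\circ$ be feasible for $\mathcal G(\eta)$ with cost at most $\mathcal G(\eta)+1$. Let $x^\circ$ be the indicator of $\{k:N_k<L^6N_k^\circ\}$. Then $x^\circ\in X_B$ whenever $B\ge L^6(\mathcal G(\eta)+1)$. Moreover, $(\mathbf 1-x^\circ)\circ\sigma\le L^{-3}\sigma(N^\circ)$. Lemma 4 and (F1) give $\mathbf E\|Y(x^\circ,g)\|_\eta\le3/L$. By (F2), with high probability $\|Y_t(x^\circ)\|_\eta\le1/2$ for all $t$, and so
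$$\Phi(Y_t(x^\circ))\le2\eta.\tag{11}$$

*Concentration.* For every $x\in[0,1]^{\mathcal K}$, Lemma 4 gives $\mathbf E\|Y(x,g)\|_\eta\le3L^2$. By (7) and (F2), $|\,\|Y(x,g)\|_\infty|_L\le CL^{5/2}\eta$. Applying (F2) with $p=2$ to one coordinate of $Y(0,g)$ shows that each row of $G_t$ has Euclidean norm at most $CL^2\eta$.

Given everything before the $t$-th trajectory, $\hat\lambda_t$ has mean $\lambda_t$. Its length $\|\hat\lambda_t\|_1$ is geometric with mean $H$, so it has $L$-norm at most $CLH$. Therefore
$$\xi_t=\Phi(Y_t(x_t))-\mathbf E_g\Phi(Y(x_t,g)),\qquad \xi_t'=s_t(\lambda_t-\hat\lambda_t)^T\big(Y_t(x_t)-Y_t(x^\circ)\big)$$
are martingale differences with $L$-norms at most $CL^{7/2}H\eta$. This does not require (6). By (F5), with high probability,
$$\Big|\sum_t\xi_t\Big|,\ \Big|\sum_t\xi_t'\Big|\ \le\ CL^{9/2}H\eta\sqrt T\le T\eta.\tag{12}$$
With high probability all trajectories have length at most $CLH$, so $\|G_t^T\hat\lambda_t\|_2\le L^4H\eta$.

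We take a union bound over the first $L$ budgets. Each call of Plan makes $\mathcal O(HL)$ queries, so these runs and Step 4 make fewer than $Q$ queries in total. Thus (6) applies.

*A sufficient budget is accepted.* Suppose that $x^\circ\in X_B$. The regret bound for projected gradient descent (Zinkevich, 2003) gives
$$\sum_ts_t\hat\lambda_t^T\big(Y_t(x_t)-Y_t(x^\circ)\big)\le\frac n{2\beta}+\frac\beta2\sum_t\|G_t^T\hat\lambda_t\|_2^2\le T\eta.$$
Together with (10)–(12), this yields $\sum_t\varphi_t\le\sum_t\Phi(Y_t(x^\circ))+2T\eta\le4T\eta$. The bound on $B$ follows. By Theorem 1, it is reached within the first $L$ budgets. The trajectories use at most $L\cdot T\cdot CLH=\tilde{\mathcal O}(nH^3)$ samples.

*Any accepted budget gives a good allocation.* If a run accepts, then convexity, (10) and (12) give $\mathbf E_g\Phi(Y(\bar x,g))\le9\eta$. By (9), $\mathbf E_g\|Y(\bar x,g)\|_\eta\le18$. Since $\mathbf 1_{J^c}\le2(\mathbf 1-\bar x)$, (F1) and Lemma 4 give $w_\eta(\mathbf 1_{J^c}\circ\sigma)\le74L^{-2}$. Finally, $\sigma'\le\mathbf 1_{J^c}\circ\sigma+L^{-2}\sigma$ and $\sum_{k\in J}N_k\le2N^T\bar x\le2B$. ∎

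**Lemma 6 (Measurement)** *With high probability, $\|\hat a-A^\pi r\|_\eta\le\tau$.*

*Proof.* Condition on Steps 1 and 2, with the conclusions of Lemmas 4 and 5. Then $\hat y=r-\Gamma v+z$, where $z$ has independent centered entries. Put
$$\bar\sigma=\sigma'+(D/\sqrt m)\mathbf 1,\qquad Z=\max_k|z_k|/\bar\sigma_k.$$
A single sample at $k$ has standard deviation at most $\sqrt{\nu_k}+D$ and range at most $H$. By (F4), $|Z|_L\le C\sqrt L$. Lemma 5 and (8) give $w_\eta(\bar\sigma)\le77L^{-2}$. Symmetrization, contraction conditionally on $z$, and (F2) now give
$$|[z]_\eta|_L\le2\,|Z|_L\,|[\bar\sigma\circ g]_\eta|_L\le C/L.$$
Hence $\|A^\pi z\|_\eta\le C/L$ with high probability.

Every flow satisfies $\lambda^T\bar\sigma\le D$. So, with high probability,
$$\|V^\pi(\hat y)\|_\infty=\|v^\pi-v+V^\pi(z)\|_\infty\le\eta+C\sqrt L\,D.$$
The batches defining $\hat A'$ are fresh. Lemma 3 and (8) give $\|(\hat A'-A^\pi)\hat y\|_\eta\le C/L$ with high probability. Since $A^\pi\hat y=A^\pi r+A^\pi z$, the lemma follows. ∎

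**Proof of Theorem 2** Let $a^\pi=A^\pi r$. Then $V(a^\pi)=v^*-v^\pi$ has entries in $[0,\eta]$, and $d=\Gamma V(a^\pi)-a^\pi$. By Lemma 6, every $\lambda\in\Lambda_i$ satisfies
$$\big|\lambda^T\hat a-V_i(a^\pi)+\lambda^Td\big|\le\tau(\eta+\lambda^Td).\tag{13}$$
Thus $\|V(\hat a)-V(a^\pi)\|_\infty\le\tau\eta$.

Let $u$, $\pi'$ and $\hat d'$ be computed in Step 4. Lemma 2 gives $\|u-V(a^\pi)\|_\infty\le4\tau\eta$ and $u\le V^{\pi'}(\hat a)$. Applying (13) to the flows of $\pi'$, we obtain
$$\|v^*-v^{\pi'}\|_\infty\le\frac{5\tau\eta}{1-\tau}\le6\tau\eta.$$
Next,
$$\hat d'-d=\Gamma(u-V(a^\pi))-(\hat a-a^\pi)-\gamma(\tilde Pu-Pu).$$
Lemma 1(a) and (6) give $\|\hat d'-d\|_\eta\le6\tau$. By (7), $\|\hat d'-d\|_\infty\le0.18\eta$.

Pairs with zero gap and pairs used by $\pi'$ therefore have $\hat d'_k\le0.24\eta$, and they stay active. Every pair that stays has $d_k\le0.43\eta$. Halving $\eta$ at most doubles the seminorms, and deleting pairs cannot increase them. Hence (I1)–(I4) hold at the next stage.

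For large $C_0$, a stage fails with probability at most $e^{-L/2}\le\delta\eta/(16H)$. These probabilities sum to at most $\delta$.

Suppose that no stage fails. By (I1), every executed stage has $\eta\ge\bar\epsilon$. At termination, either $\eta\le\epsilon$ or only the pairs of $\pi^*$ remain, so (I2) proves correctness.

A pair $k$ is active in an executed stage only if $\eta\ge\max\{d_k,\bar\epsilon\}$. The batches and the floors $N_k\ge m$ therefore cost $\tilde{\mathcal O}(\mathcal R(\bar\epsilon))$. The routines $\tilde P$ and the trajectories cost $\tilde{\mathcal O}(nH^3)$. By Lemma 5, all other increases of $N$ total $\tilde{\mathcal O}(\mathcal G(\bar\epsilon)+1)$. There are logarithmically many stages, which gives the sample bound. Each step takes polynomially many operations. ∎

### 6.3 Proofs of Theorems 3–6

We return to the full MDP. Let $\mathcal T=\{k\notin\pi^*:d_k<2\epsilon\}$ and $\kappa=|\mathcal T|$. Call a flow *near* if it is supported on $\pi^*\cup\mathcal T$, and call the pairs outside this set *far*. For a vector $z$, write $\zeta=A^{\pi^*}z$. It vanishes on $\pi^*$, and (4) gives
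$$\zeta_k=(\lambda^{(k)}-\lambda_i^*)^Tz\qquad(k=(i,a)).$$

**Lemma 7** *We have $[z]_\epsilon\le4\max\{Z_1,Z_2\}$, where*
$$Z_1=\max_{\lambda\text{ near}}\frac{|\lambda^T\zeta|}{\epsilon+\lambda^Td},\qquad Z_2=\max_{k\text{ far}}\frac{|\zeta_k|}{\epsilon+d_k}.$$

*Proof.* Take $t>2\max\{Z_1,Z_2\}$ and $y=\pm\zeta/t-d$. Let $u$ be the optimal value for $y$ when far pairs are forbidden. Then $0\le u\le(\epsilon/2)\mathbf 1$. A far pair $k=(i,a)$ satisfies
$$y_k+\gamma P_ku\le\epsilon-d_k/2\le0\le u(i).$$
Hence $\Gamma u\ge y$, and $\lambda^Ty\le\epsilon/2$ for every flow. This shows $\|\zeta\|_\epsilon\le t$. Apply Lemma 1(c). ∎

**Proof of Theorem 3** We add one allocation for the near flows and one for each far pair. Let $N$ be at least their sum, and let $z=\sigma(N)\circ g$. By (3), any difference $\Delta$ of two flows satisfies $\|\sqrt\nu\circ\Delta\|_1^2\le12H^3$.

For a far pair $k=(i,a)$, put $x=\sqrt\nu\circ(\lambda^{(k)}-\lambda_i^*)$. Distribute $t_k=CH^3\ln(2n)/(\epsilon+d_k)^2$ samples in proportion to $|x|$. Then $\mathrm{Var}\,\zeta_k\le\|x\|_1^2/t_k$. For large $C$, (F3) gives $\mathbf EZ_2\le1/8$.

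For a near flow $\lambda\in\Lambda_i$, the identity $(\lambda-\lambda_i^*)^Tz=\sum_{k\in\mathcal T}\lambda_k\zeta_k$ holds for all $z$. So the vectors $x=\sqrt\nu\circ(\lambda-\lambda_i^*)$ span a space of dimension at most $\kappa$. We sample according to its Lewis weights, as in Cohen and Peng (2015). By Lewis (1978), this space is the column space of a matrix $U$ whose nonzero rows $u_l^T$ satisfy
$$\sum_lu_lu_l^T/p_l=I,\qquad p_l=\|u_l\|_2.$$
Taking traces gives $\sum_lp_l\le\kappa$. Give pair $l$ a further $tp_l$ samples, with $t=CH^3\ln(2n)/\epsilon^2$.

If $x=Uc$, then $c=\sum_lu_lx_l/p_l$. With $\psi=\sum_lg_lu_l/\sqrt{N_l}$, we get
$$|\lambda^T\zeta|=|c^T\psi|\le\|x\|_1\max_l|u_l^T\psi|/p_l.$$
Each $u_l^T\psi/p_l$ has variance at most $1/t$, so (F3) gives $\mathbf EZ_1\le1/8$. By Lemma 7, $N$ is feasible for $\mathcal G(\epsilon)$. The cost $\kappa t+\sum_{k\text{ far}}t_k$ has the stated order, because $d_k+\epsilon<3\epsilon$ on $\mathcal T$. ∎

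**Proof of Theorem 4** Let $T_k$ be the expected number of samples taken from pair $k$ in $\mathcal M$, which we may assume finite. Put
$$\ell=\ln\frac1{4\delta},\qquad m_0=4\Big(H^3+\frac{H^{5/2}}\epsilon\Big),\qquad N_k=\frac{4T_k}\ell+m_0,\qquad\sigma=\sigma(N).$$
We show that $[\sigma\circ h]_\epsilon\le12$ whenever $\|h\|_2\le1$. This gives $\mathcal L(\epsilon)\le144\sum_kN_k$, which rearranges to the theorem.

Pairs with $\nu_kN_k<4H^2$ have $\sigma_k\le2H/N_k\le\epsilon/H$. Together they contribute at most $2$ to the seminorm. Assume that $h$ vanishes on them, and put $\theta=\sigma\circ h$. It remains to prove $[\theta]_\epsilon\le10$.

*Two alternatives.* With $X=\hat r+\gamma v^*(j)$, define $\mathcal M_\pm$ by multiplying the law of $(\hat r,j)$ at each remaining pair $k$ by
$$1\pm h_k(X-\mathbf EX)/\sqrt{\nu_kN_k}\ \in[1/2,3/2].$$
The mean of $X$ moves by $\pm\theta_k$, and $P_k$ moves by at most $m_0^{-1/2}$ in $\ell_1$. Since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, the divergence $\mathrm{KL}_k$ of the old law relative to the new one is at most $h_k^2/N_k$. Thus $\sum_kT_k\mathrm{KL}_k\le\ell/4$.

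To remove ties, further replace each reward, with a small probability $t$, by a Bernoulli variable of generic mean. The resulting MDPs $\mathcal M'_\pm$ have unique optimal policies. Each divergence grows by at most $-\ln(1-t)$, and each value moves by at most $tH$. Choose $t\le\epsilon/(2H)$ small enough that $\sum_kT_k\mathrm{KL}_k<\ell/2$.

*A common policy.* The change-of-measure inequality (Kaufmann et al., 2016) states that $\sum_kT_k\mathrm{KL}_k\ge\mathrm{kl}(p,p')$. Here $\mathrm{kl}$ is the binary divergence, and $p,p'$ are the probabilities of an output event in the two MDPs. If $p\le1/2$ and $p'\ge1-\delta$, then $\mathrm{kl}(p,p')\ge\ell/2$.

So under $\mathcal M$, the output is absolute-$\epsilon$-optimal for each of $\mathcal M'_\pm$ with probability greater than $1/2$. Some policy $\pi$ is therefore absolute-$2\epsilon$-optimal for both $\mathcal M_+$ and $\mathcal M_-$.

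*Return to the original kernel.* Let $y_\pm=\pm\theta-d$. Subtracting $v^*$ from the values of $\mathcal M_\pm$ gives the values of the reward $y_\pm$ under its kernel. Changing the kernel by $m_0^{-1/2}$ in $\ell_1$ changes an optimal or fixed-policy value $u$ by at most $H\|u\|_\infty/\sqrt{m_0}$.

Put $D_0=\sqrt{3H^3/m_0}$. Then $HD_0/\sqrt{m_0}\le\epsilon/2$ and $H/\sqrt{m_0}\le1/2$. By (3), $\|V(y_\pm)\|_\infty\le D_0$, so the optimal values under the two kernels differ by at most $\epsilon/2$. The value of $\pi$ under the new kernel has norm at most $D_0+3\epsilon$, so its two values differ by at most $2\epsilon$. Hence $V(y_\pm)\le V^\pi(y_\pm)+5\epsilon\mathbf 1$.

Since $V^\pi(y_+)+V^\pi(y_-)=-2V^\pi(d)\le0$, all $\lambda,\lambda'\in\Lambda_i$ satisfy $\lambda^Ty_++\lambda'^Ty_-\le10\epsilon$. This gives $[\theta]_\epsilon\le10$. ∎

**Proof of Theorem 5** Let $N$ be feasible for $\mathcal L(\epsilon)$, and let $z=\sigma(N)\circ g$. By (4), for every flow $\lambda$ the form $\lambda^T\zeta/(\epsilon+\lambda^Td)$ has variance at most $1$. In particular, so does $\zeta_k/(\epsilon+d_k)$.

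The maximum defining $Z_1$ is attained at one of at most $|\mathcal S|2^\kappa$ vertices. Lemma 7 and (F3) give
$$w_\epsilon(\sigma(N))^2\le C(\kappa+\ln(2n)).$$

Alternatively, let $Z=\max_k|\zeta_k|/(\epsilon+d_k)$, so that $\mathbf EZ\le\sqrt{2\ln(2n)}$. Every flow satisfies
$$|\lambda^T\zeta|\le Z\sum_{k\notin\pi^*}\lambda_k(\epsilon+d_k)\le Z\min\{H,1+\epsilon/\bar d\}\,(\epsilon+\lambda^Td).$$
With Lemma 1(c), the two estimates give $w_\epsilon(\sigma(N))^2\le C\chi(\epsilon)\ln(2n)$. Multiplying $N$ by this factor proves the first claim.

An $(\epsilon,1/10)$-correct algorithm is also $(\bar\epsilon,1/10)$-correct. Theorem 4 therefore gives $\mathcal L(\bar\epsilon)\le C(T^*(\epsilon)+\bar{\mathcal R}(\bar\epsilon))$, and the second claim follows from Theorem 2. ∎

**Proof of Theorem 6** Apply Theorems 2, 3 and 5 with $\bar\epsilon=\bar d$, and note that $\chi(\bar d)\le2$. ∎
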